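\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\NOR}{\mathcal N_{\rm OR}}
\newcommand{\NRR}{\mathcal N_{\rm RR}}

\title{\bf Counting Pseudo-Count Tables for Meta-Analysis:\\ A Square-Root Law for the Hamling Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dose-response meta-analysis needs the covariances of estimates that share a reference group, and studies rarely report them. The method of \citet{hamling} recovers them from a table of pseudo-counts that reproduces the published odds ratios (ORs) or relative risks (RRs), their variances, and two marginal ratios. We ask how many tables can reproduce one report.

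For ORs at $n$ non-reference levels, the equations reduce to a polynomial whose degree is linear in $n$. We prove that the largest possible number of positive tables is nevertheless $(1+o(1))\sqrt n$. The upper bound holds study by study: if there are $N\ge2$ tables, then $N^2<V_{\min}\sum_i1/V_i\le n$, where the $V_i$ are the reported variances. We also obtain a sharp bound on how far apart the covariances from two tables can be.

For RRs the square-root law fails. The largest number of tables lies between $n$ and $2n-1$.
\end{abstract}

\section{Introduction}
An epidemiological study often compares several exposure levels with one reference level. The resulting estimates are correlated, and a meta-analysis that ignores this loses efficiency and misstates its uncertainty \citep{orsini}. The standard remedy is to build a table of pseudo-cases and pseudo-controls consistent with the publication and to read the correlations from it. \citet{gl} (GL) fit the table to the estimates and the group totals, while \citet{hamling} fit it to the estimates and their variances. Both methods are available in \texttt{dosresmeta} \citep{crippa}.

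\citet{jv} studied when these tables exist. They showed that the GL table minimizes a strictly convex function, so there is only one. For the Hamling OR equations, they found the unique solution in closed form when all variances agree (their Theorem 5.1) and gave an existence theorem for arbitrary variances (their Theorem 5.2). Their discussion also calls the general solution unique, but the latter theorem asserts only existence. In a different reconstruction problem, a single $2\times2$ table with known arm sizes, an OR and its variance are known to allow two answers \citep{dip}. To our knowledge, the number of Hamling tables has not been studied.

Here we determine the largest possible number of OR tables asymptotically, with its leading constant: it is $(1+o(1))\sqrt n$. In particular, it is unbounded. The upper bound comes from a single inequality that also limits the distance between any two tables, and that limit is sharp. For RRs we show that the largest number is of order $n$. We do not determine the leading constant in that case.

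The square root reflects a link with equal-weight quadrature. In the extreme examples each exposure level acts as one unit mass, and each table imposes one moment condition. \citet{bernstein} showed that an equal-weight rule of degree $N$ on an interval needs on the order of $N^2$ nodes, and \citet{kane} and \citet{gp} found the order of magnitude for much wider classes of weights. We need a leading constant and a node at an endpoint, so we give a direct construction. It uses the classical description of quadrature nodes through Blaschke products; see \citet{peh}. Our upper bound uses a comparison of sets of the kind found in the Markov moment problem \citep{kn}.

\paragraph{Roadmap.} Section~\ref{sec:mot} explains what the choice of table changes, and Section~\ref{sec:ham} reduces the equations to one unknown. The results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:num}. Their proofs are in the Appendix.

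\section{Motivation for Counting Tables}\label{sec:mot}
Let $a_0$ and $b_0$ be the reference cases and controls in an OR table, and put $s=1/a_0+1/b_0$. The Hamling covariance matrix is
\[
C(s)=\operatorname{diag}(V_i-s)+s\mathbf 1\mathbf 1^\top,\qquad 0<s<V_{\min}=\min_iV_i .
\]
We will see that distinct tables have distinct values of $s$. The number of tables is therefore the number of covariance matrices that a correct solver could return for the same input.

For two tables with $s<s'$, define their \emph{discrepancy} by
\begin{equation}\label{kappa}
\kappa=\frac{V_{\min}/s-1}{V_{\min}/s'-1}>1 .
\end{equation}
Comparing diagonal entries gives $C(s')/s'\preceq C(s)/s\preceq\kappa\,C(s')/s'$. Suppose one of these matrices is correct and the other is used to fit a slope by generalized least squares. By the Kantorovich inequality, the variance of the slope is inflated by at most $(1+\kappa)^2/(4\kappa)$. We thus want to bound both the number of tables and $\kappa$.

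\section{Method of Hamling}\label{sec:ham}
The data are ORs $R_1,\dots,R_n>0$, variances $V_1,\dots,V_n>0$, and ratios $p\in(0,1)$ and $z>0$. An \emph{OR table} is a collection of positive reals $a_0,b_0,A_i,B_i$ with
\begin{equation}\label{ham}
\begin{gathered}
R_i=\frac{A_ib_0}{a_0B_i},\qquad V_i=\frac1{a_0}+\frac1{b_0}+\frac1{A_i}+\frac1{B_i},\\
p=\frac{b_0}{b_0+\sum B_i},\qquad z=\frac{b_0+\sum B_i}{a_0+\sum A_i}.
\end{gathered}
\end{equation}
In an \emph{RR table}, $b_0>a_0$ and $B_i>A_i$ are group totals, and the variance equation becomes $V_i=1/a_0-1/b_0+1/A_i-1/B_i$. We write $\NOR(n)$ and $\NRR(n)$ for the largest number of tables over all data with $n$ levels.

Label the levels so that $V_1=V_{\min}$. Table~\ref{tab:not} collects the remaining notation.

\begin{table}[h]
\caption{Notation. The last three rows are functions of a variable $x$.}\label{tab:not}
\centering
\begin{tabular}{|c|c|}\hline
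Symbol & Definition\\\hline
$\tau_i,\ v_i$ & $1/V_i,\quad \tau_1-\tau_i\ge0$\\
$\nu$ & $V_{\min}\sum_i1/V_i\le n$\\
$P,\ K,\ \lambda$ & $(1-p)/p,\quad 1/(pz),\quad 1-z$\\\hline
$u_i$ & $\tau_i/(x+v_i)$\\
$U,\ U_+,\ U_-$ & $\sum u_i,\quad\sum R_iu_i,\quad\sum u_i/R_i$\\
$X,\ Q,\ H$ & $U-P,\quad P-U_-,\quad 1+U_++X^2/Q$\\\hline
\end{tabular}
\end{table}

Given an OR table, set $x=1/s-\tau_1>0$ and $y=b_0/a_0$. The equations for $R_i$ and $V_i$ are equivalent to
\[
sa_0=1+\frac1y,\quad sb_0=1+y,\quad sA_i=u_i\Big(1+\frac{R_i}y\Big),\quad sB_i=u_i\Big(1+\frac y{R_i}\Big).
\]
Hence OR tables correspond to pairs $x,y>0$ that satisfy
\begin{equation}\label{two}
X=yQ,\qquad K(1+y)=1+U+(1+U_+)/y .
\end{equation}
For each $x$, the second equation has one positive root $y$, which decreases in $x$. So $x$ determines the table.

Both $U$ and $U_-$ decrease from $\infty$ to $0$ on $(0,\infty)$. Let $x_0$ and $x_-$ be the positive zeros of $X$ and $Q$. If $x_0=x_-$, the first equation forces $x=x_0$. If $x_0<x_-$, it forces $x\in(x_0,x_-)$, where $X/Q$ increases. In either case there is at most one table.

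From now on assume $x_-<x_0$, and regard $y=X/Q$ as a function of $x$. Multiplying the second equation by $y$ and using $1+P=Kz$, we find that the tables correspond to the zeros in $I=(x_-,x_0)$ of the rational function
\begin{equation}\label{F}
F=H-Ky(y+\lambda).
\end{equation}
Since $F\to-\infty$ as $x\downarrow x_-$ and $F(x_0)>0$, the number of zeros in $I$, counted with multiplicity, is odd.

\section{Number of Solutions of the Hamling Equations}\label{sec:main}
\subsection{Hamling: Odds Ratios}
The quantity $\nu$ counts the levels, weighting each by its precision relative to the most precise one. It controls both the number and the positions of the solutions.

\begin{theorem}\label{thm:upper}
Suppose that the data admit more than one OR table. Let $x_1\le\dots\le x_M$ be the zeros of $F$ in $I$, repeated according to multiplicity. Then $M\ge3$ is odd, and
\begin{equation}\label{main}
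M^2\le\Big(\sum_{k=1}^Mx_k^{1/2}\Big)\Big(\sum_{k=1}^Mx_k^{-1/2}\Big)<\nu .
\end{equation}
In particular, there are fewer than $\sqrt\nu\le\sqrt n$ tables.
\end{theorem}

The proof is in Sections~\ref{app:kernel} and~\ref{app:upper}. It builds from the solutions a functional that nearly every term in \eqref{F} moves in a known direction. The one exception is handled by a monotonicity property of the functional's kernel.

For lower bounds we use a simple source of examples.

\begin{lemma}\label{lem:real}
Let $G(x)=\sum_{i=1}^n1/(x+v_i)$ with $v_1=0$ and $v_i\ge0$, and let $\gamma>0$. Suppose that $\sqrt x\,G(x)-\gamma$ changes sign at $N$ points of $(0,\infty)$. For all large $T$, the data
\[
V_i=\frac1{T-v_i},\quad R_1=T^3,\quad R_2=\dots=R_n=T^2,\quad p=\frac12,\quad z=\frac{2\gamma^2}{T^2}
\]
admit $N$ distinct OR tables whose values of $x$ tend to those points.
\end{lemma}

Producing about $\sqrt n$ sign changes from $n$ unit masses gives our main result. The lemma and the theorem are proved in Sections~\ref{app:real} and~\ref{app:lower}.

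\begin{theorem}\label{thm:asym}
$\NOR(n)/\sqrt n\to1$ as $n\to\infty$.
\end{theorem}

The middle expression in \eqref{main} grows when the solutions spread out, so it also bounds the discrepancy.

\begin{theorem}\label{thm:spread}
Any two distinct OR tables for the same data satisfy
\[
\kappa^{1/4}+\kappa^{-1/4}<\sqrt\nu-1\le\sqrt n-1 .
\]
For every $n$ with $\sqrt n-1>2$, the supremum of the left side over data with $n$ levels equals $\sqrt n-1$.
\end{theorem}

The worst-case discrepancy is therefore asymptotic to $n^2$. The proof is in Section~\ref{app:real}.

\subsection{Hamling: Relative Risk}
Although the RR equations differ from the OR equations only in signs, they can have many more solutions.

\begin{theorem}\label{thm:rr}
For every $n\ge1$ we have $n\le\NRR(n)\le2n-1$.
\end{theorem}

The proof, in Section~\ref{app:rr}, gives each level its own scale and obtains one table at each scale.

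\section{Numerical Examples}\label{sec:num}
Take $n=36$ and
\[
G(x)=\frac1x+\frac4{x+1}+\frac{31}{x+27},\qquad\gamma=4.104 .
\]
Table~\ref{tab:five} shows five sign changes of $\sqrt x\,G-\gamma$, so Lemma~\ref{lem:real} gives data with five OR tables.

\begin{table}[h]
\caption{Five sign changes from $36$ levels.}\label{tab:five}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\sqrt x$&$1/2$&$2/3$&$1$&$2$&$3$&$4$\\\hline
$\sqrt x\,G(x)$&$\frac{2272}{545}$&$\frac{2025}{494}$&$\frac{115}{28}$&$\frac{41}{10}$&$\frac{247}{60}$&$\frac{11915}{2924}$\\\hline
sign of $\sqrt x\,G-\gamma$&$+$&$-$&$+$&$-$&$+$&$-$\\\hline
\end{tabular}
\end{table}

Adding terms with very large $v_i$ preserves these signs. Together with Theorem~\ref{thm:upper}, this gives the exact value $\NOR(n)=5$ for $36\le n\le49$.

For the discrepancy, take $n=16$. Theorem~\ref{thm:spread} gives $\kappa<\big((3+\sqrt5)/2\big)^4\approx46.98$, and no smaller constant works.

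\section{Conclusion}
A report of $n$ odds ratios can fit about $\sqrt n$ Hamling tables and no more, while a report of $n$ relative risks can fit at least $n$. The OR bounds for a given study are computed from its variances alone. When they allow several tables, all can be listed by isolating the roots of \eqref{F} in $I$.

These are worst-case results. The data in Lemma~\ref{lem:real} have very large ORs and correlations near one, and we do not claim that they resemble typical studies. The exact value of $\NOR(n)$ for every $n$ and the leading constant of $\NRR(n)$ remain open.

\section{Appendix}
Auxiliary symbols are local to each proof, except that Sections~\ref{app:kernel} and~\ref{app:upper} share theirs.

\subsection{A kernel built from the solutions}\label{app:kernel}
Let $M\ge3$ be odd, and fix \emph{nodes} $0<x_1\le\dots\le x_M$. Put $J=[x_1,x_M]$, $\zeta_k=\sqrt{x_k}$ and $\sigma_\pm=\sum_k\zeta_k^{\pm1}$. With $x=\zeta^2$, define
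\[
\mathcal B(\zeta)=\prod_{k=1}^M\frac{\zeta_k+\zeta}{\zeta_k-\zeta},\qquad
x\,\psi(x)=\frac{\mathcal B(\zeta)-\mathcal B(-\zeta)}4\Big(\frac1{\sigma_-\zeta}-\frac\zeta{\sigma_+}\Big)-1 .
\]
The right side is even in $\zeta$. It vanishes at $0$ and at $\infty$, because $\mathcal B=1+2\sigma_-\zeta+\cdots$ at $0$ and $\mathcal B=-1-2\sigma_+/\zeta+\cdots$ at $\infty$. So $\psi$ is a nonzero rational function that is $O(x^{-2})$ at infinity. Its poles lie at the nodes, with orders at most their multiplicities.

On the negative axis, write $x=-v=-\omega^2$ with $\omega>0$. Set $\Theta_k=2\arctan(\omega/\zeta_k)\in(0,\pi)$ and $\Theta=\sum\Theta_k$. Then $\mathcal B(i\omega)=e^{i\Theta}$, and
\begin{equation}\label{E}
E:=v\,\psi(-v)=1-g\sin\Theta,\qquad g=\frac1\alpha+\frac1\beta,
\end{equation}
where $\alpha=2\sigma_-\omega=\sum2\tan(\Theta_k/2)$ and $\beta=2\sigma_+/\omega=\sum2\cot(\Theta_k/2)$.

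\begin{lemma}\label{lem:psi}
The function $\psi$ is nonnegative on $\R\setminus J$ and nondecreasing on $(-\infty,x_1)$.
\end{lemma}

\begin{proof}
\emph{Positive axis.} Both $\mathcal B$ and $(1-\zeta^2/x_1)\mathcal B$ have nonnegative Taylor coefficients at $0$. Since $\sigma_-/\sigma_+\le1/x_1$, so does $(1-\zeta^2\sigma_-/\sigma_+)\mathcal B$. The odd part of this function, divided by $2\sigma_-\zeta$, is $1+x\psi(x)$. Hence $\psi$ has nonnegative Taylor coefficients, and it is nonnegative and nondecreasing on $[0,x_1)$.

Because $M$ is odd, $x\psi(x)$ is unchanged when $\zeta$ and all the $\zeta_k$ are replaced by their reciprocals. So $\psi\ge0$ on $(x_M,\infty)$ as well.

\emph{Negative axis.} As $\psi(-\infty)=0$, it suffices to prove monotonicity. This amounts to $\dot E\le2E$, where a dot denotes $\omega\,d/d\omega$. Let $S=\dot\Theta=\sum\sin\Theta_k$, so that $|\sin\Theta|\le S\le\Theta\le\alpha$. The function $(1/a+1/b)^{-1}$ is superadditive on positive pairs, and it equals $\sin\Theta_k$ at $(2\tan(\Theta_k/2),2\cot(\Theta_k/2))$. Therefore $gS\le1$. Differentiating \eqref{E} gives
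\[
2E-\dot E=2-\frac{2\sin\Theta}\alpha-g(\sin\Theta-S\cos\Theta).
\]
This is nonnegative if $\sin\Theta\le0$ or $\sin\Theta\le S\cos\Theta$. In the remaining case we use $g\le1/S$, and it is enough to show that
\begin{equation}\label{trig}
\frac2\alpha+\frac1S\le W(\Theta):=\frac{2+\cos\Theta}{\sin\Theta}\qquad\text{whenever }\sin\Theta>0 .
\end{equation}

Suppose first that $\Theta<\pi$. The function $uW(u)$ increases on $(0,\pi)$. Indeed, the numerator $(2+\cos u)\sin u-u(1+2\cos u)$ of its derivative vanishes at $0$ and has derivative $2\sin u\,(u-\sin u)>0$. Also $W(u)=\cot(u/2)+1/\sin u$. Jensen's inequality for the reciprocal, with weights $\Theta_k/\Theta$, now gives
\[
\Theta\Big(\frac2\alpha+\frac1S\Big)\le\sum_k\frac{\Theta_k}\Theta\,\Theta_kW(\Theta_k)\le\Theta W(\Theta).
\]

Otherwise $\Theta>2\pi$. If $S\ge\sqrt3/2$, the left side of \eqref{trig} is at most $1/\pi+2/\sqrt3<\sqrt3\le W(\Theta)$. If $S<\sqrt3/2$, put $\delta_k=\min(\Theta_k,\pi-\Theta_k)$ and $\delta=\sum\delta_k$. Superadditivity of $\arcsin$ gives $\delta\le\arcsin S<\pi/3$. Since $\Theta>\delta$, some $\Theta_k$ equals $\pi-\delta_k$, and hence $2/\alpha\le\tan(\delta/2)$. The distance $\delta'$ from $\Theta$ to $\pi\mathbb Z$ lies in $(0,\delta]$, and $(2-\cos u)/\sin u$ decreases on $(0,\pi/3)$. Thus
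\[
W(\Theta)\ge\frac{2-\cos\delta'}{\sin\delta'}\ge\frac{2-\cos\delta}{\sin\delta}=\tan\frac\delta2+\frac1{\sin\delta}\ge\frac2\alpha+\frac1S .\qedhere
\]
\end{proof}

For $f$ holomorphic near $J$, let $\Lambda f$ be minus the sum of the residues of $\psi f$ at the nodes. This depends only on the values of $f$ at the nodes, with derivatives included according to multiplicity. We say that two functions \emph{agree at the nodes} when these data coincide. The residue theorem gives
\begin{equation}\label{Lam}
\Lambda1=0,\qquad\Lambda\frac1{x-a}=\psi(a)\quad(a\in\R\setminus J).
\end{equation}
For $f$ positive on $J$, put $L(f)=\Lambda\log f$. Write $\Psi(a)=\int_{-\infty}^a\psi$ for $a<x_1$. Integrating \eqref{Lam} in $a$ gives $L(x-a)=-\Psi(a)$ for $a<x_1$, and $L(a-x)=\int_a^\infty\psi$ for $a>x_M$.

Let $\mathcal D$ be the class of real rational functions with $\im f<0$ on the upper half-plane. Such a function has real, simple, interlacing zeros and poles, and it decreases between its poles. Splitting it into linear factors yields
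\begin{equation}\label{L}
L(f)=\int_{\{a\in\R:\,f(a)<0\}}\psi(a)\,da\qquad(f\in\mathcal D,\ f>0\text{ on }J).
\end{equation}

\begin{lemma}\label{lem:mass}
$L(U)\ge\frac12\Psi(0)+\log(\sigma_+\sigma_-/\nu)$.
\end{lemma}

\begin{proof}
We compare $U$ with
\[
U_*(x)=\frac1\zeta\,\frac{\mathcal B(\zeta)+1}{\mathcal B(\zeta)-1},
\]
which is rational in $x$ and positive on $(0,\infty)$. It agrees with $x^{-1/2}$ at the nodes, so $L(U_*)=\frac12\Psi(0)$. Since $|\mathcal B|\ne1$ off the imaginary axis, the zeros and poles of $U_*$ lie in $(-\infty,0]$. There $U_*(-v)=-\cot(\Theta/2)/\omega$, with $\Theta$ increasing from $0$ to $M\pi$. So the zeros and poles are simple and interlace, beginning with a pole at $0$ and ending with a pole. In particular $U_*\in\mathcal D$. Moreover, $xU_*$ tends to $1/\sigma_-$ at $0$ and to $\sigma_+$ at $\infty$.

Let $\Omega=\{v>0:U(-v)>0\}$, and define $\Omega_*$ likewise for $U_*$. Each set is a union of intervals running from a zero to the next pole. For $f=U$ or $U_*$, factorization shows that the integral of $dv/v$ over the corresponding set is the logarithm of $\lim_{x\to\infty}xf(x)/\lim_{x\to0}xf(x)$. Thus
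\[
\int_\Omega\frac{dv}v\le\log\nu,\qquad\int_{\Omega_*}\frac{dv}v=\log(\sigma_+\sigma_-).
\]
By \eqref{E}, $\Omega_*=\{\sin\Theta<0\}=\{E>1\}$, so $(1_{\Omega_*}-1_\Omega)(E-1)\ge0$ almost everywhere. Now \eqref{L} gives
\[
L(U)-L(U_*)=\int_0^\infty(1_{\Omega_*}-1_\Omega)E\,\frac{dv}v\ge\int_0^\infty(1_{\Omega_*}-1_\Omega)\frac{dv}v\ge\log\frac{\sigma_+\sigma_-}\nu.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Section~\ref{sec:ham} shows that $x_-<x_0$ and that $M\ge3$ is odd. The first inequality in \eqref{main} is Cauchy--Schwarz. Take the zeros of $F$ in $I$ as the nodes. By Lemma~\ref{lem:mass}, it remains to prove that $2L(U)<\Psi(0)$.

The functions $U$, $X$ and $1/Q$ belong to $\mathcal D$. So does $H$. To see this, let $\im x>0$ and write $H=1+U_++(y+\bar y)X-|y|^2Q$. Then
\[
\im H=\sum_i\frac{|R_i+y|^2}{R_i}\,\im u_i\le0,
\]
and $H$ is not constant because it has a pole at $x_-$. As $H>0$ on $(x_-,\infty)$, formula \eqref{L} and $\psi\ge0$ give
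\begin{equation}\label{a}
L(H)\le\Psi(x_-).
\end{equation}
The set $\{X<0\}$ contains $\{U<0\}$ and the disjoint interval $(x_0,\infty)$, so $L(X)>L(U)$. Also $Q<0$ on $(0,x_-)$. Therefore
\begin{equation}\label{b}
L(y)=L(X)+\int_{\{Q<0\}}\psi>L(U)+\Psi(x_-)-\Psi(0).
\end{equation}
The function $y+\lambda$ is positive on $J$, since $y$ decreases on $I$ and $Ky(y+\lambda)=H>0$ at $x_M$. Because $F$ vanishes at the nodes, $L(H)=L(y)+L(y+\lambda)$. By \eqref{a} and \eqref{b}, the theorem follows once we show that
\begin{equation}\label{c}
L(y+\lambda)\ge L(U).
\end{equation}

\paragraph{Case 1: $\lambda\le0$.} Here $y+\lambda=(X+\lambda Q)/Q$ with $X+\lambda Q\in\mathcal D$. At a real point where $X<0$, either $Q<0$ or $X+\lambda Q<0$. Hence
\[
L(y+\lambda)=\int_{\{X+\lambda Q<0\}}\psi+\int_{\{Q<0\}}\psi\ge L(X)\ge L(U).
\]

\paragraph{Case 2: $0<\lambda<1$.} Now $y+\lambda$ may have nonreal zeros, so \eqref{L} does not apply to it. Call a function \emph{Stieltjes} if it is holomorphic on $\mathbb C\setminus(-\infty,x_-]$, positive on $(x_-,\infty)$, and has negative imaginary part on the upper half-plane. We use the classical representation \citep[Appendix]{kn}: every such function has the form
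\[
\phi(x)=c+\int_{(-\infty,x_-]}\frac{d\mu(a)}{x-a},\qquad c\ge0,\quad\mu\ge0 .
\]
Partial fractions, \eqref{Lam} and Lemma~\ref{lem:psi} then give
\begin{equation}\label{sq}
\Lambda(\phi^2)=2c\int\psi\,d\mu+\iint\frac{\psi(a)-\psi(a')}{a-a'}\,d\mu(a)\,d\mu(a')\ge0,
\end{equation}
where the quotient is read as $\psi'(a)$ on the diagonal.

Since $H$ is Stieltjes, so is $\hat y=-\lambda/2+\sqrt{\lambda^2/4+H/K}$. It agrees with $y$ at the nodes, because $(\hat y-y)(\hat y+y+\lambda)=F/K$. Put
\[
f=\frac{\hat y}{\hat y+\lambda}\cdot\frac{U_-}P .
\]
Both factors are Stieltjes and are less than $1$ on $(x_-,\infty)$. On the upper half-plane, $1/f$ therefore has argument in $(0,2\pi)$. For $0\le t\le1$, the function $1/f-t$ also avoids $[0,\infty)$ there, and it is positive on $(x_-,\infty)$. Consequently $\phi_t=(1/f-t)^{-1/2}$ is Stieltjes. As $-\log(1-f)=\int_0^1\phi_t^2\,dt$, inequality \eqref{sq} gives $L(1-f)\le0$.

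Finally, the identity
\[
U-zP=X+\lambda P=(y+\lambda)\Big(P-\frac y{y+\lambda}U_-\Big)
\]
shows that $U-zP$ agrees with $P(y+\lambda)(1-f)$ at the nodes. The function $U-zP$ belongs to $\mathcal D$ and is positive on $J$. Thus
\[
L(y+\lambda)=L(U-zP)-L(1-f)\ge L(U-zP)\ge L(U),
\]
where the last step uses \eqref{L}. This proves \eqref{c}.\qed

\subsection{Proofs of Lemma~\ref{lem:real} and Theorem~\ref{thm:spread}}\label{app:real}
For the data in Lemma~\ref{lem:real}, $P=1$ and $K=T^2/\gamma^2$. Uniformly on compact subsets of $(0,\infty)$,
\[
X=TG+O(1),\qquad Q=1+O(1/T),\qquad H=T^4/x+O(T^3).
\]
So each compact subset eventually lies in $I$, and $F/T^4\to1/x-G^2/\gamma^2$. The intermediate value theorem proves the lemma.

For Theorem~\ref{thm:spread}, note that $V_{\min}/s-1=x/\tau_1$. Hence $\kappa=x_j/x_k$ for two zeros of $F$. Apply Cauchy--Schwarz to the middle expression in \eqref{main}, after exchanging the terms $j$ and $k$ in its second sum. This gives
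\[
\sqrt\nu>M-2+\kappa^{1/4}+\kappa^{-1/4}\ge1+\kappa^{1/4}+\kappa^{-1/4}.
\]
For sharpness, take $G=1/x+(n-1)/(x+\sqrt n)$ and $\gamma=\sqrt n$. With $\zeta=\sqrt x$,
\[
\zeta G-\gamma=-\frac{\sqrt n\,(\zeta-1)\big(\zeta^2-(\sqrt n-1)\zeta+1\big)}{\zeta(\zeta^2+\sqrt n)} .
\]
The zeros are $\zeta=1/r,1,r$, where $r>1$ and $r+1/r=\sqrt n-1$. By Lemma~\ref{lem:real}, there are pairs of tables with $\kappa\to r^4$.\qed

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:lower}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $\epsilon\in(0,1/2)$ and let $n$ be large. Constants $c,C>0$ may depend on $\epsilon$. Put
\begin{gather*}
N=\Big\lfloor\frac{\sqrt n}{1+2\epsilon}\Big\rfloor,\qquad m=\lceil\epsilon N\rceil,\qquad r=\frac m{m+1},\qquad\gamma=\frac n{N+m},\\
\ell=N+m+1,\qquad d=n-\ell .
\end{gather*}
Then $r\gamma-\ell\ge\epsilon N$, since $r\gamma/N\to(1+2\epsilon)^2/(1+\epsilon)\ge1+3\epsilon$. We construct $G$ for which $\sqrt x\,G-\gamma$ has $N-1$ sign changes. Lemma~\ref{lem:real} then gives the theorem, as $\epsilon$ is arbitrary.

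We work in the unit disc. The target of the construction is
\[
\mathcal T(w)=n\log(1-w)+\frac{2\gamma w}{1-w}=-\sum_{k\ge1}(n-2\gamma k)\frac{w^k}k .
\]

\paragraph{Step 1: a density with the required moments.} Let
\[
\varsigma(w)=\frac{(1-r)w^N}{1-rw},\qquad\chi(w)=1-rw+(1-r)w^N .
\]
On the closed disc, $|\varsigma|<1$ except at $w=1$, where $\varsigma=1$ and $\varsigma'=N+m$. Consequently the function
\[
n\,\frac{1+w}{1-w}-\frac{4\gamma w}{(1-w)^2}\,\frac{1-\varsigma}{1+\varsigma}=n+2\sum_{k=1}^N(n-2\gamma k)w^k+O(w^{N+1})
\]
has a removable singularity at $1$ and is holomorphic on the closed disc. At $w=e^{i\theta}$ we have $-4w/(1-w)^2=1/\sin^2(\theta/2)$ and $|1-rw|^2-(1-r)^2=4r\sin^2(\theta/2)$. So its real part there is
\[
D(\theta)=\frac{4r\gamma}{|\chi(e^{i\theta})|^2}.
\]
It follows that
\begin{equation}\label{mom}
\frac1{2\pi}\int_{-\pi}^\pi D(\theta)e^{ik\theta}\,d\theta=n-2\gamma k\qquad(0\le k\le N).
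\end{equation}
On the circle $|\chi|\le2$, so $D-\ell\ge\epsilon N$. We also have $|\chi|\ge cN^{-2}$. This follows from $\re\chi\ge1-r$ when $|\theta|\le1/N$, and from $|\chi|\ge|1-rw|-(1-r)\ge2r\sin^2(\theta/2)$ otherwise. Hence $g=1/(D-\ell)$ satisfies $g\ge cN^{-5}$ on $\R$.

\paragraph{Step 2: approximation by points inside the disc.} Write $g=Z/(4r\gamma-\ell Z)$, where $Z(\theta)=\chi(e^{i\theta})\chi(e^{-i\theta})$. In the strip $|\im\theta|\le(\log N)/(2N)$ we have $|e^{\pm iN\theta}|\le\sqrt N$, so $|Z|\le4+o(1)$ and $|Z'|\le C\sqrt N$. Thus $g$ is holomorphic in this strip, with
\[
|g|\le C_1/N,\qquad|g'|\le CN^{-1/2}.
\]
Let $\vartheta(u)$ solve $\vartheta'=g(\vartheta)$ with $\vartheta(0)=0$. On $\R$ it is odd and increasing, and $\vartheta(u+2\pi d)=\vartheta(u)+2\pi$ by \eqref{mom}. The bound on $g$ lets us continue it holomorphically to $|\im u|\le T:=(\log N)/(4C_1)$, with values in the strip above. Since $\vartheta''/\vartheta'=g'(\vartheta)$, we have uniformly
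\begin{equation}\label{flow}
\vartheta'(u)=(1+o(1))\,\vartheta'(\re u),\qquad\im\vartheta(u)\ge cN^{-5}\im u\quad(0\le\im u\le T).
\end{equation}
The points $a_j=\exp\big(i\vartheta(2\pi j+iT/2)\big)$, $0\le j<d$, therefore lie in the open disc, and they are symmetric under conjugation. Let $q(w)=\prod_j(1-a_jw)$, a real polynomial of degree $d$.

Fix $|w|<1$ and put $f(u)=\log(1-we^{i\vartheta(u)})$. Expanding this periodic function in a Fourier series and integrating by parts gives
\begin{align*}
\log q(w)&=\sum_{j=0}^{d-1}f(2\pi j+iT/2)\\
&=\frac1{2\pi}\int f(u)\,du+\sum_{k\ne0}\frac1{2\pi ik}\int f'(u)e^{-ik(u-iT/2)}\,du .
\end{align*}
Each integral runs over one period of any horizontal line in $0\le\im u\le T$. Taking the real line and using \eqref{mom}, the first term is
\[
\mathcal T_1(w):=\frac1{2\pi}\int_{-\pi}^\pi\log(1-we^{i\theta})\,(D(\theta)-\ell)\,d\theta=\mathcal T(w)+O(w^{N+1}).
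\]
For $k>0$ take the line $\im u=T/4$, and for $k<0$ take $\im u=3T/4$. The exponential factor then has modulus $e^{-|k|T/4}$. On these lines \eqref{flow} lets us use $\re\vartheta$ as the variable of integration, and it gives
\[
\int|f'(u)|\,|du|\le C\int_{-\pi}^\pi\frac{d\theta}{|\theta|+N^{-5}}\le C\log N .
\]
We conclude that
\begin{equation}\label{approx}
\sup_{|w|<1}|\log q(w)-\mathcal T_1(w)|\le CN^{-c}.
\end{equation}

\paragraph{Step 3: exact moments on the circle.} Let $\eta$ be any real polynomial with $\eta(0)=0$ and $|\eta|\le1/N$ on the disc. Let $h$ be the Taylor polynomial of degree $N$ of $\exp(2\mathcal T_1-2\log q+\eta)-1$. Truncation increases the supremum norm by a factor $O(\log N)$, so \eqref{approx} gives $\sup_{|w|\le1}|h|=o(1)$, uniformly in $\eta$.

For $w=e^{i\theta}$ and $\varphi=\theta-\pi\in[-\pi,\pi]$, define
\[
k_m=\Big(\frac{\sin((m+1)\varphi/2)}{(m+1)\sin(\varphi/2)}\Big)^2,\qquad\phi=(-1)^n(1+h(-1))\,k_m .
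\]
This $\phi$ is a Laurent polynomial of degree $m$, invariant under $w\mapsto1/w$. The Fej\'er kernel satisfies $1-k_m\ge c\min(1,N^2\varphi^2)$. On the other hand, $|1+h|^2-1$ is an even trigonometric polynomial in $\varphi$, of degree at most $N$ and norm $o(1)$. By Bernstein's derivative inequality, it differs from its value at $\varphi=0$ by at most $o(1)\min(1,N^2\varphi^2)$. Therefore
\begin{equation}\label{dom}
|\phi|<|1+h|\quad\text{on the circle, except at }w=-1 .
\end{equation}

With $q^*(w)=w^dq(1/w)$, set
\[
\Pi(w)=q^2\,(1+h(w))+w^{2\ell}q^{*2}\,(1+h(1/w))-2\phi\,w^\ell qq^* .
\]
This is a real monic polynomial of degree $2n$. Its last two terms are divisible by $w^{N+1}$, so
\begin{equation}\label{match}
\log\Pi=2\mathcal T+\eta+O(w^{N+1}).
\end{equation}
The quotient $w^\ell q^*/q$ is a real Blaschke product of degree $n$. Let $\Phi(\theta)$ be the continuous argument of $w^\ell q^*/(q(1+h))$ with $\Phi(0)=0$. Then $\Phi$ is odd and $\Phi(\pi)=n\pi$. On the circle,
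\[
\frac\Pi{2w^\ell qq^*}=|1+h|\cos\Phi-\phi .
\]
By \eqref{dom}, this has sign $(-1)^j$ at the first $\theta\ge0$ where $\Phi=j\pi$, for $j=0,\dots,n-1$. So it has $n-1$ zeros in $(0,\pi)$, and their mirror images are zeros too. It also vanishes at $\pi$, to order at least two because it is even about $\pi$. This accounts for all $2n$ zeros of $\Pi$, and hence
\[
\Pi(w)=\prod_{i=1}^n(1-2w\cos\theta_i+w^2),\qquad\theta_1=\pi,\quad\theta_2,\dots,\theta_n\in(0,\pi).
\]

\paragraph{Step 4: sign changes.} Put $\sqrt x=(1+w)/(1-w)$ and $v_i=\cot^2(\theta_i/2)$, so that $v_1=0$. Then
\[
1-2w\cos\theta_i+w^2=(1-w)^2\sin^2(\theta_i/2)\,(x+v_i),\qquad\frac{4\gamma w}{1-w}=2\gamma(\sqrt x-1).
\]
With $G=\sum1/(x+v_i)$, differentiating \eqref{match} gives
\[
\Big(G(x)-\frac\gamma{\sqrt x}\Big)\frac{dx}{dw}=\eta'(w)+O(w^N).
\]
Keep $n$ fixed, and choose $\eta'(w)=\delta\prod_{j=1}^{N-1}(w-j\delta^2)$ with $\delta\downarrow0$. The remainder is uniform in $\delta$, because all zeros of $\Pi$ lie on the circle. At the points $w=(j-\frac12)\delta^2$, $1\le j\le N$, the values of $\eta'$ alternate in sign and have exact order $\delta^{2N-1}$. The remainder there is $O(\delta^{2N})$. For small $\delta$ this gives $N-1$ sign changes of $\sqrt x\,G-\gamma$.\qed

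\subsection{Proof of Theorem~\ref{thm:rr}}\label{app:rr}
For an RR table, put $x=(1/a_0-1/b_0)^{-1}-\tau_1$, $Y=b_0/a_0$ and $\beta_i=B_i/b_0$. Eliminating as in Section~\ref{sec:ham}, tables correspond to pairs with $x>0$ and $Y>\max(1,R_1,\dots,R_n)$ that satisfy
\begin{equation}\label{rr}
\sum_i\beta_i=P,\qquad1+\sum_iR_i\beta_i=KY,\qquad\text{where }\ \beta_i=u_i\,\frac{Y/R_i-1}{Y-1}.
\end{equation}
For $n=1$ these determine $Y$ and then $x$, and any table generates data that it fits. So $\NRR(1)=1$, and we may assume $n\ge2$.

\paragraph{Upper bound.} The first equation says $X=-YQ$. Where $Q\ne0$, the second becomes
\[
\widetilde F:=H-(P+1)Y+KY(Y-1)=0,\qquad Y=-X/Q .
\]
Suppose there are $k$ distinct variances. Then $\widetilde F$ has poles of order at most two at the $k$ zeros of $Q$. Its only other possible poles are simple ones at repeated values of $-v_i$, and there are at most $n-k$ of these. Thus $\deg\widetilde F\le2n$. Also $\widetilde F(\infty)=0$, so $\widetilde F$ has at most $2n-1$ finite zeros unless it vanishes identically. If $Y$ has a pole, then $\widetilde F$ has a double pole and is not identically zero. If $Y$ has no pole, then $Y\equiv1$, which gives no table.

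It remains to consider $x=x_-$. A table there requires $X(x_-)=0$, which removes a double pole and lowers the bound on the degree by two. The second equation in \eqref{rr} is then a quadratic in $Y$, so it adds at most two tables. The total is at most $2n-1$.

\paragraph{Lower bound.} We first solve a limiting problem. Take $v_1=\rho_1=0$, and for $i\ge2$ take $v_i,\rho_i>0$ with $\sum\rho_i<1$. Put $r_i=\rho_iv_i$. For $x>0$, define $\eta(x)$, $\tilde\beta_i(x)$ and $f(x)$ by
\[
\tilde\beta_i=\frac{\eta+r_i}{x+v_i},\qquad\sum_i\tilde\beta_i=1,\qquad f=2\eta+\sum_ir_i\tilde\beta_i .
\]
Writing $\theta_i=x/(x+v_i)$ and $\mu=\eta/x$, we have $\tilde\beta_i=\theta_i\mu+(1-\theta_i)\rho_i$. Hence
\[
\mu=\frac{1-\sum(1-\theta_i)\rho_i}{\sum\theta_i}>0,\qquad\frac{f(x)-f(0+)}x=2\mu+\sum_i(1-\theta_i)\rho_i(\mu-\rho_i).
\]
Let $v_i=t^{2i}$ for $i\ge2$. At $x=t^{2j+1}$, $1\le j\le n$, the last quotient tends as $t\to\infty$ to
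\[
S_j=\frac{(2+\varrho_j)(1-\varrho_j)}j-\sum_{i>j}\rho_i^2,\qquad\varrho_j=\sum_{i>j}\rho_i .
\]
Note that $S_n=2/n>0$.

Let $\rho_n\in(0,1)$ solve $(2+\rho_n)(1-\rho_n)=(n-1)\rho_n^2$, and take $\rho_i=(1-\rho_n)/(n-1)$ for $2\le i<n$. Then $\sum\rho_i<1$, and substitution gives $S_1=\dots=S_{n-1}=0$. Each $S_j$ depends only on $\rho_{j+1},\dots,\rho_n$, with $\partial S_j/\partial\rho_{j+1}<0$. By the inverse function theorem, we can perturb the $\rho_i$ so that $S_1,\dots,S_n$ alternate in sign.

Fix $t$ large, so that $f-f(0+)$ alternates in sign at $n$ points. Choose a constant $C$ with $C-f(0+)$ small and of the sign of $S_1$. Then $f-C$ keeps those signs and has one more sign change near $0$. It thus alternates in sign at $n+1$ positive points.

Finally, for small $\epsilon>0$ take the data
\[
V_i=\frac1{1-\epsilon v_i},\qquad R_i=2-\epsilon r_i,\qquad p=\frac23,\qquad z=\frac3{2(1-\epsilon C/4)},
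\]
so that $P=1/2$ and $K=1-\epsilon C/4$. In \eqref{rr}, replace $x$ by $\epsilon x$ and write $Y=2+\epsilon\eta_\epsilon$. The first equation becomes
\[
\sum_i\frac{1-\epsilon v_i}{2-\epsilon r_i}\,\frac{\eta_\epsilon+r_i}{x+v_i}=\frac{1+\epsilon\eta_\epsilon}2 .
\]
This is linear in $\eta_\epsilon$, and it gives $\eta_\epsilon\to\eta>0$ and $\beta_i\to\tilde\beta_i/2$ uniformly on compact subsets of $(0,\infty)$. In particular $Y>\max(1,R_1,\dots,R_n)$ there. Using $\sum\beta_i=1/2$, we obtain
\[
\frac1\epsilon\Big(KY-1-\sum_iR_i\beta_i\Big)\longrightarrow\frac{f(x)-C}2 .
\]
For small $\epsilon$, the second equation in \eqref{rr} therefore has at least $n$ roots, and each gives an RR table.\qed

\end{document}
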